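# A Scalar Proof of the Central Limit Theorem for Almost Second Order Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the central limit theorem for the second order violation ratio, the main theorem of Nitsure et al. (2024). A Fubini identity and two one-variable Taylor bounds turn the estimation error into a difference of two sample means, and the classical central limit theorem finishes the argument. No process limit or functional delta method is needed, and the original hypotheses on densities can be dropped. We also show that the variance printed in the original statement is incorrect, and we prove the theorem with the correct one. The same estimate covers relative dominance, unbounded scores and the bootstrap variance.

## 1 Introduction

Language models are compared through their scores on finite test sets, so a ranking needs an account of sampling error. Nitsure et al. (2024) compare two score distributions through a *violation ratio*, which measures how far one is from dominating the other in the second stochastic order. Their Theorem 3.1 asserts that the empirical ratio is asymptotically normal. Three issues lead us to revisit it:

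1. ***Machinery.*** The original proof goes through the uniform quantile process. The shortest alternative we know applies a functional delta method to the limit theorems of Beare and Kaji (2026). Both routes control a random function in order to study a single number.
2. ***Regularity.*** The theorem assumes differentiable densities, although scores given by human or automatic judges are often discrete.
3. ***Variance.*** The ratio does not depend on the unit in which scores are measured, but the printed variance does.

Our contributions address these in turn:

1. ***A Scalar Proof (Section 3, Appendix B.1).*** We linearize the ratio before taking any limit. This leaves one weighted average of quantiles per sample, with a Lipschitz weight. The classical expansion of $L$-statistics (Boos, 1979; Serfling, 1980) handles such averages in a few lines, which we include. Appendix A attributes the ingredients and compares the proof with earlier routes.
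2. ***Weaker Hypotheses (Section 3).*** The proof applies to any two distinct bounded distributions. In particular it applies to empirical distributions, which gives consistency of the bootstrap variance.
3. ***The Correct Variance (Section 4).*** Two uniform distributions refute the printed formula, so the original statement cannot be proved verbatim. We prove its assertion of asymptotic normality in full, with the same statistic, centering and rate.

## 2 Stochastic Dominance

### 2.1 Second Order Dominance and its Relaxation

Let $X$ and $Y$ be integrable, with CDFs $F$ and $G$. Write $z_\pm=\max(\pm z,0)$. The quantile function $F^{(-1)}(t)=\inf\{x:F(x)\ge t\}$ satisfies

$$F^{(-1)}(t)\le x\iff t\le F(x),\qquad 0<t<1. \tag{1}$$

Set $F^{(-2)}(p)=\int_0^pF^{(-1)}(t)\,dt$ and $D=G^{(-2)}-F^{(-2)}$. Second order stochastic dominance (SSD) of $X$ over $Y$ is equivalent to $D\le0$ (Ogryczak and Ruszczyński, 2002).

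**Violation Ratio.** Nitsure et al. (2024) relax this condition using

$$d^2=d_{IQ}^2(F,G)=\int_0^1D^2,\qquad \varepsilon=\varepsilon_{IQ}(F,G)=\frac1{d^2}\int_0^1D_+^2\in[0,1].$$

Their definition requires $F\ne G$. In that case $d>0$, since otherwise the continuous function $D$ vanishes and the quantile functions agree almost everywhere. If two empirical CDFs happen to coincide, we give their ratio the value $1/2$.

### 2.2 The Weight Function

The proof is organized around two functions of one variable:

$$\varphi(z)=z_+^2-\varepsilon z^2,\qquad J(t)=\int_t^1\varphi'(D(p))\,dp. \tag{2}$$

The derivative $\varphi'(z)=2(1-\varepsilon)z_++2\varepsilon z_-$ is $2$-Lipschitz and satisfies $|\varphi'(z)|\le2|z|$. Hence $J$ is $2\|D\|_\infty$-Lipschitz, however irregular $F$ and $G$ may be. The limiting variance is expressed through

$$\psi_F(y)=\int_0^yJ(F(x))\,dx,\qquad \psi_G(y)=\int_0^yJ(G(x))\,dx. \tag{3}$$

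## 3 Testing for Almost and Relative Dominance

Let $F_n$ and $G_m$ be the empirical CDFs of independent i.i.d. samples $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$. Put

$$\hat\varepsilon=\varepsilon_{IQ}(F_n,G_m),\qquad r=\sqrt{\frac{mn}{m+n}}.$$

**Assumption 1 (Bounded Scores).** $F$ and $G$ are distinct and supported in $[-M,M]$.

**$\varepsilon$-SSD Testing.** The original theorem also requires each support to be an interval, and each distribution to have a density $f$ with $f'/f^3$ bounded. The following result, proved in Appendix B.1, needs neither condition.

> **Theorem 3.1 (Central Limit Theorem for $\varepsilon$-SSD).** Under Assumption 1, let $n,m\to\infty$ with $n/(n+m)\to\lambda\in[0,1]$. Then $r(\hat\varepsilon-\varepsilon)\to\mathcal N(0,\sigma_\lambda^2(F,G))$ in distribution, where
> $$\sigma^2_\lambda(F,G)=\frac{(1-\lambda)\operatorname{Var}\psi_F(X)+\lambda\operatorname{Var}\psi_G(Y)}{d^4}. \tag{4}$$

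Here $\mathcal N(0,0)$ is the point mass at zero. The other results of this section are by-products, and the proof of Theorem 3.1 does not use them.

**Relative Testing.** Let $Z=(Z_1,\dots,Z_k)$ collect the scores of $k$ models on one prompt, with marginals $F_1,\dots,F_k$. Relative dominance is decided by the sign of $\varepsilon_i-\varepsilon_j$, where $\varepsilon_i=\frac1{k-1}\sum_{l\ne i}\varepsilon_{IQ}(F_i,F_l)$. Let $\xi_{il}$ be the variable $(\psi_G(Y)-\psi_F(X))/d^2$ formed for the pair $(X,Y)=(Z_i,Z_l)$, and put $\xi_i=\frac1{k-1}\sum_{l\neq i}\xi_{il}$. Appendix B.2 proves the following.

> **Corollary 3.2 (Relative SSD).** Suppose the marginals are pairwise distinct and supported in $[-M,M]$. The coordinates of $Z$ may be dependent. The plug-in estimates from $n$ i.i.d. copies of $Z$ satisfy
> $$\sqrt n\big((\hat\varepsilon_i-\hat\varepsilon_j)-(\varepsilon_i-\varepsilon_j)\big)\to\mathcal N\big(0,\operatorname{Var}(\xi_i-\xi_j)\big).$$

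**Unbounded Scores.** One more estimate, given in Appendix B.3, removes the bound on the support.

> **Proposition 3.3.** Theorem 3.1 holds for all $F\ne G$ with finite second moments.

**Bootstrapping.** Let $\varepsilon^*$ be the ratio computed from independent resamples of sizes $n$ and $m$, drawn from $F_n$ and $G_m$. Let $s_*^2$ be its variance given the data. Nitsure et al. (2024) study this variance for a ratio built from CDFs and leave the quantile version open. Appendix C settles the second order case.

> **Proposition 3.4.** In the setting of Theorem 3.1, $r^2\operatorname{Var}\hat\varepsilon\to\sigma_\lambda^2(F,G)$, and $r^2s_*^2\to\sigma^2_\lambda(F,G)$ almost surely.

Consider the test that rejects $H_0:\varepsilon\ge\varepsilon_0$ when $\hat\varepsilon\le\varepsilon_0+s_*\Phi^{-1}(\alpha)$, where $\Phi$ is the standard normal CDF. If $\sigma_\lambda>0$, its rejection probability at $\varepsilon=\varepsilon_0$ therefore tends to $\alpha$.

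## 4 Validation of the Variance

### 4.1 A Counterexample to the Printed Formula

Let $f,g$ be the densities of $F,G$, and let $U$ be uniform on $[0,1]$. In our notation, the variance stated by Nitsure et al. (2024) is

$$\tilde\sigma^2_\lambda=\frac{(1-\lambda)\operatorname{Var}v_X(U)+\lambda\operatorname{Var}v_Y(U)}{d^8},\qquad v_X(t)=\frac{2\int_t^1D_+}{f(F^{(-1)}(t))},\quad v_Y(t)=\frac{2\int_t^1D_-}{g(G^{(-1)}(t))}.$$

Take $X$ uniform on $[1,2]$ and $Y$ uniform on $[0,1]$. These satisfy all the original hypotheses. Every $X_i$ exceeds every $Y_j$ almost surely, so $\hat\varepsilon=\varepsilon=0$ and the limiting variance is zero. However, $D(p)=-p$, $d^2=1/3$, $v_X=0$ and $v_Y(t)=1-t^2$. Thus

$$\tilde\sigma_\lambda^2=81\lambda\operatorname{Var}(U^2)=\frac{36\lambda}5,$$

which is positive for $\lambda>0$. Formula (4) gives zero, because $J=0$.

The discrepancy is not confined to $\varepsilon=0$. Multiplying all scores by $c>0$ leaves $\hat\varepsilon$ and $\varepsilon$ unchanged, but multiplies $\tilde\sigma^2_\lambda$ by $c^{-4}$. Whenever the printed variance is positive, it can be correct for at most one $c$.

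### 4.2 Comparison of the Two Formulas

By (3),

$$\psi_F(y)-\mathbb E\psi_F(X)=-\int_{\mathbb R}J(F(x))\big(\mathbf 1\{y\le x\}-F(x)\big)\,dx. \tag{5}$$

Setting $y=X$, squaring and taking expectations gives

$$\operatorname{Var}\psi_F(X)=\iint J(F(x))\,J(F(y))\,\big(F(x\wedge y)-F(x)F(y)\big)\,dx\,dy. \tag{6}$$

If $F$ is supported on an interval on which it has a positive density, this equals $\int_0^1\!\int_0^1(s\wedge t-st)\,u(s)u(t)\,ds\,dt$, with $u=J/f(F^{(-1)})$. The printed formula therefore needs three changes:

- Both samples carry the weight $(1-\varepsilon)D_++\varepsilon D_-$.
- The denominator is $d^4$.
- The quadratic form with kernel $s\wedge t-st$ replaces the variance at a uniform point.

The first two errors arise in the corollary of the original Appendix J.1, where the expansion of the quotient omits its coefficients. The third arises in the variance evaluation of the same corollary.

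### 4.3 An Exactly Solvable Example

Let $X=0$. Let $Y=-1$ with probability $\theta\in(0,\frac12)$, and $Y=1$ otherwise. Then $\int D_+^2=(1-2\theta)^3/3$ and $\int D_-^2=2\theta^3/3$. Direct computation gives

$$J(\theta)=(1-\varepsilon)(1-2\theta)^2+\varepsilon\theta^2,\qquad \frac{\partial\varepsilon}{\partial\theta}=-\frac{2J(\theta)}{d^2}.$$

The ordinary delta method for a binomial proportion yields the limiting variance $4\lambda\theta(1-\theta)J(\theta)^2/d^4$. This agrees with (4), since $\psi_G(\pm1)=\pm J(\theta)$.

## 5 Conclusion

Up to a remainder quadratic in the errors of the empirical CDFs, the error of the violation ratio is a difference of two sample means. This fact yields the central limit theorem, its correct variance and the consistency of the bootstrap variance, with no smoothness assumption on the scores.

---

# Supplementary Material

## A Related Works

**Violation Ratios.** Almost dominance is due to Leshno and Levy (2002), and the quadratic first order ratio to del Barrio et al. (2018). For the second order ratio, Nitsure et al. (2024) represent the samples by uniform variables and expand the quantile function, which is why they need $f'/f^3$ bounded. They then invoke a convergence theorem of Gushchin and Borzykh (2017) and the asymptotics of the uniform quantile process, one sample at a time. Baíllo et al. (2024) and Rioux et al. (2024) treat related ratios by the functional delta method.

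**Integrated Quantiles.** Wei and Zitikis (2022) avoid densities by passing from integrated quantiles to integrated CDFs. The closest work to ours is Beare and Kaji (2026), who characterize weak convergence of the whole integrated quantile process. One can reach the central limit theorem for the ratio from their results by adding a differentiability argument. Their theorem in the uniform norm rests on an empirical process limit for a VC class and on differentiating convex conjugation. Their theorem in $L^1$ rests on an exact remainder identity (their Lemma 2.4) and on the central limit theorem in Hilbert space. These results say much more about the process than we do, but the ratio needs no limit theorem for it.

| Route | Limit theorem used | Differentiation used |
|---|---|---|
| Nitsure et al. | Uniform quantile process | Two derivatives of the quantile function |
| Via Beare–Kaji, uniform norm | Empirical process on a VC class | Functional derivatives of conjugation and of the ratio |
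| Via Beare–Kaji, $L^1$ norm | Sums in Hilbert space | Remainder identity and functional derivative of the ratio |
| Appendix B.1 | Sums of bounded real variables | Two one-variable Taylor bounds |

**Origin of the Ingredients.** Steps 1 and 3 below are the classical linearization of an $L$-statistic; see Boos (1979), Serfling (1980, Chapter 8) and, for Lipschitz weights, Chen and Shao (2007). The bound in Step 3 also follows by integrating Lemma 2.4 of Beare and Kaji against $\varphi'(D)$. Clearing the denominator is the usual device for ratio estimators, and the exchange of integrals in Step 2 appears as an integration by parts in Nitsure et al. Our contribution is the reduction: a global quadratic bound on $\varphi$ makes these elementary steps sufficient for the whole theorem. None of the results just cited is assumed below.

## B Proofs of Central Limit Theorems

### B.1 Absolute Testing: Proof of Theorem 3.1

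A hat marks a quantity computed from $(F_n,G_m)$. Put $a=F_n-F$ and $b=G_m-G$, and set

$$\eta=\int_{\mathbb R}(|a|+|b|),\qquad \delta^2=\int_{\mathbb R}(a^2+b^2).$$

Both $a$ and $b$ vanish outside $[-M,M]$. Also $\mathbb Ea(x)^2=F(x)(1-F(x))/n\le1/(4n)$, and likewise $\mathbb Eb(x)^2\le1/(4m)$. Cauchy–Schwarz and integration in $x$ give, respectively,

$$\eta^2\le4M\delta^2,\qquad \mathbb E\delta^2\le\frac M{2r^2}. \tag{7}$$

**Step 1: Pass from quantiles to CDFs.** Let $q=(F^{(-1)}-F_n^{(-1)})-(G^{(-1)}-G_m^{(-1)})$, so that $\hat D(p)-D(p)=\int_0^pq$. For every bounded measurable $w$,

$$\int_0^1wq=\int_{\mathbb R}\left(\int_{F(x)}^{F_n(x)}w(t)\,dt-\int_{G(x)}^{G_m(x)}w(t)\,dt\right)dx. \tag{8}$$

To see this, integrate $w(t)\big(\mathbf 1\{t\le F_n(x)\}-\mathbf 1\{t\le F(x)\}\big)$ over $(0,1)\times\mathbb R$ in both orders, which is allowed because $\int|a|<\infty$. The integral in $t$ is $\int_{F(x)}^{F_n(x)}w$. By (1), the integral in $x$ is $w(t)(F^{(-1)}(t)-F_n^{(-1)}(t))$. Subtracting the same identity for $G$ proves (8).

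The choice $w=\mathbf 1_{[0,p]}$ gives

$$\|\hat D-D\|_\infty\le\eta. \tag{9}$$

**Step 2: Linearize the ratio.** By the definition of $\varphi$,

$$\int_0^1\varphi(D)=0,\qquad \int_0^1\varphi(\hat D)=\hat d^{\,2}(\hat\varepsilon-\varepsilon).$$

The second identity also holds when $\hat d=0$. Exchanging the order of integration gives $\int_0^1\varphi'(D)(\hat D-D)=\int_0^1Jq$. Since $\varphi'$ is $2$-Lipschitz, $|\varphi(z+h)-\varphi(z)-\varphi'(z)h|\le h^2$ for all $z$ and $h$. Take $z=D(p)$ and $h=\hat D(p)-D(p)$, integrate in $p$, and use (9):

$$\left|\hat d^{\,2}(\hat\varepsilon-\varepsilon)-\int_0^1Jq\right|\le\eta^2. \tag{10}$$

**Step 3: Freeze the weight.** Since $J$ is $2\|D\|_\infty$-Lipschitz, $\left|\int_u^vJ-J(u)(v-u)\right|\le\|D\|_\infty(v-u)^2$ for all $u,v\in[0,1]$. Hence (8) with $w=J$ gives

$$\left|\int_0^1Jq-L\right|\le\|D\|_\infty\,\delta^2,\qquad\text{where } L=\int_{\mathbb R}\big(J(F)\,a-J(G)\,b\big)\,dx. \tag{11}$$

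**Step 4: Apply the classical central limit theorem.** Averaging (5) over the $X_i$, and its analogue over the $Y_j$, shows that

$$L=\frac1m\sum_{j=1}^m\big(\psi_G(Y_j)-\mathbb E\psi_G(Y)\big)-\frac1n\sum_{i=1}^n\big(\psi_F(X_i)-\mathbb E\psi_F(X)\big). \tag{12}$$

These are two independent means of bounded, centered i.i.d. variables. Since $r^2/m\to\lambda$ and $r^2/n\to1-\lambda$, we get $rL\to\mathcal N(0,d^4\sigma_\lambda^2)$.

Let $R=\hat d^{\,2}(\hat\varepsilon-\varepsilon)-L$. By (10), (11), (7) and $\|D\|_\infty\le2M$,

$$|R|\le\eta^2+\|D\|_\infty\delta^2\le6M\delta^2,\qquad\text{so}\qquad\mathbb E|rR|\le\frac{3M^2}r\to0. \tag{13}$$

Finally, $|\hat d-d|\le\eta\to0$ in probability by (9) and (7), and $d>0$. Slutsky's lemma gives $r(\hat\varepsilon-\varepsilon)\to\mathcal N(0,\sigma^2_\lambda)$. $\qquad\blacksquare$

### B.2 Relative Testing: Proof of Corollary 3.2

Equations (7)–(13) do not use independence between the two samples. For each pair $(i,l)$ they give $L=O_P(n^{-1/2})$, $R=O_P(n^{-1})$ and $\hat d\to d$ in probability. The error of the empirical ratio is therefore $L/d^2+o_P(n^{-1/2})$, and $L/d^2$ is the centered sample mean of $\xi_{il}$.

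Summing over the finitely many pairs, the error of $\hat\varepsilon_i-\hat\varepsilon_j$ is the centered sample mean of the bounded variable $\xi_i-\xi_j$, up to $o_P(n^{-1/2})$. The classical central limit theorem applies. $\qquad\blacksquare$

### B.3 Unbounded Scores: Proof of Proposition 3.3

Equations (5) and (8)–(12), and the first inequality in (13), require only finite means. The functions $\psi_F$ and $\psi_G$ are Lipschitz, so the summands in (12) have finite variance and $rL$ has the same normal limit. It remains to show that $r\delta^2$ and $r\eta^2$ tend to zero in probability.

Put $V=F(1-F)$. Chebyshev's inequality gives $V(x)\le\min(1,\mathbb EX^2/x^2)$, so $V$ and $V^{3/4}$ are integrable. We have $\mathbb E\int a^2=n^{-1}\int V$, and similarly for $b$. Hence $r\,\mathbb E\delta^2=O(1/r)$.

Next, $\mathbb E|a(x)|$ is at most $2V(x)$ by the triangle inequality, and at most $\sqrt{V(x)/n}$ by Cauchy–Schwarz. So $n^{1/4}\mathbb E|a(x)|\to0$ for each $x$, and the geometric mean of the two bounds gives $n^{1/4}\mathbb E|a(x)|\le\sqrt2\,V(x)^{3/4}$. By dominated convergence, $n^{1/4}\mathbb E\int|a|\to0$. Likewise $m^{1/4}\mathbb E\int|b|\to0$. Since $r^2\le\min(n,m)$, it follows that $\sqrt r\,\mathbb E\eta\to0$. $\qquad\blacksquare$

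## C Consistency of Bootstrapping

We prove Proposition 3.4 through a finite-sample bound, which we then apply to the empirical distributions themselves.

**A Finite-Sample Bound.** Write $\Delta=\hat\varepsilon-\varepsilon$. Both $z^2$ and $\varphi(z)$ are $4M$-Lipschitz on $[-2M,2M]$, so (9) gives $|\hat d^{\,2}-d^2|\le4M\eta$ and $|\hat d^{\,2}\Delta|\le4M\eta$. As $|\Delta|\le1$, we obtain $d^2|\Delta|\le8M\eta$. With (13) and (7), this yields

$$|d^2\Delta-L|\le|R|+|\hat d^{\,2}-d^2|\,|\Delta|\le\left(6M+\frac{128M^3}{d^2}\right)\delta^2.$$

Expanding the fourth power gives $\mathbb Ea(x)^4\le(n/4+3n^2/16)/n^4\le n^{-2}$, and likewise $\mathbb Eb(x)^4\le m^{-2}$. By Minkowski's integral inequality, $(\mathbb E\delta^4)^{1/2}\le2M/r^2$.

Put $\lambda'=n/(n+m)$. By (12), the standard deviation of $rL/d^2$ is exactly $\sigma_{\lambda'}(F,G)$. The triangle inequality for standard deviations gives

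$$\left|r\sqrt{\operatorname{Var}\hat\varepsilon}-\sigma_{\lambda'}(F,G)\right|\le\frac1r\left(\frac{12M^2}{d^2}+\frac{256M^4}{d^4}\right). \tag{14}$$

This proves the first assertion.

**Application to the Resamples.** Almost surely, $F_n\to F$ and $G_m\to G$ uniformly, by the Glivenko–Cantelli theorem. On this event, (9) shows that $\hat D\to D$ uniformly. Hence $\hat d\to d$, $\hat\varepsilon\to\varepsilon$, and $\hat J\to J$ uniformly. Bounded convergence in (6), whose integrand vanishes outside $[-M,M]^2$, gives $\sigma_{\lambda'}(F_n,G_m)\to\sigma_\lambda(F,G)$.

Eventually $\hat d>0$, so the pair $(F_n,G_m)$ itself satisfies Assumption 1. Applying (14) to this pair, conditionally on the data, gives

$$\left|rs_*-\sigma_{\lambda'}(F_n,G_m)\right|\le\frac1r\left(\frac{12M^2}{\hat d^{\,2}}+\frac{256M^4}{\hat d^{\,4}}\right)\to0.$$

Therefore $rs_*\to\sigma_\lambda(F,G)$ almost surely. $\qquad\blacksquare$
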